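# Nonparametric Prediction with Unknown Measurement Error Distributions and Unlabelled Future Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A response is often predicted from a contaminated covariate whose error distribution differs from those in the training data. Existing nonparametric methods for this problem need the error distributions to be known, or to be estimated from replicates. We show that a sample of future covariates, without responses, can replace that information when the true covariate has the same distribution in both samples. Under a weak regularity condition the best predictor is then identified, although the regression curve and the error distributions are not.

Our rates assume known bounds on the covariate and the regression curve, training errors with moments of all orders, and a future error with an exponential moment. Suppose that the future error has a normal component and that the two samples have size $n$. Then an estimator based on two convex least squares problems converges at rate $n^{-1/4+o(1)}$, and this exponent is optimal in the worst case even for known errors. For sub-Gaussian training errors the rate is $n^{-1/2+o(1)}$. Both rates hold in any fixed dimension, with no smoothness of the curve or the design.

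More generally, up to a subpolynomial factor, the estimator does as well as an oracle that knows the error distributions of a fixed number of laboratories and faces a covariate range four times as wide. This holds if the characteristic function of the future error decays faster than $|t|^{-c|t|}$ for every $c$, and that threshold is sharp. For regular univariate designs we also treat ordinary smooth future errors.

**Some Key Words:** Blind deconvolution, Domain adaptation, Errors-in-variables, Identifiability, Minimax rates, Oracle inequality

**Short title:** Prediction with Unknown Errors

## 1 Introduction

This paper concerns prediction when the conditions under which a covariate is measured change between training and use. The training data are independent pairs $(W_i,Y_i)$, $i=1,\dots,n$, with

$$Y_i=g(X_i)+\epsilon_i,\qquad W_i=X_i+U_i,\qquad E(\epsilon_i\mid X_i,U_i)=0. \tag{1.1}$$

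The $X_i\in\mathbb R^d$ have a common distribution $\nu$. Each $U_i$ is independent of $X_i$, and its distribution may depend on $i$. For a future individual we see $T=X+V$, where $X\sim\nu$ and $V$ is an independent error with yet another distribution. The best predictor of that individual's response is

$$\mu(t)=E\{g(X)\mid T=t\}.$$

Carroll, Delaigle and Hall (2009) introduced the nonparametric version of this problem. For known error distributions they constructed Fourier estimators of $\mu$, which converge at rate $n^{-1/2}$ when the future error is sufficiently smooth relative to the training errors. For normal errors this means that the future variance is the larger one. To handle unknown errors they used replicated measurements, and in their Section 3.2 they argued that $\mu$ can be identified only if the future error density can be estimated.

That requirement is a serious obstacle. Changes in measurement procedure are a recognized cause of failure of clinical prediction rules (Luijken et al., 2019), and a laboratory that adopts a rule may have no replicates or validation data. It will usually have routine measurements

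$$T_1,\dots,T_N,$$

which we take to be independent copies of $T$, independent of the training data and unaccompanied by responses. We show that these can suffice. The starting point is the identity

$$E\{Y_i-\mu(T_j)\mid W_i+T_j\}=0, \tag{1.2}$$

which involves no error distribution. It says that the sum of the measurements on two unrelated individuals acts as an instrument. Under a weak condition, (1.2) determines $\mu$.

Our main results measure the cost of not knowing the errors. They assume that $X$ and $g$ are bounded, that the training errors have all moments, and that $V$ has an exponential moment.

1. If $\log|Ee^{it^\top V}|/(|t|\log|t|)\to-\infty$, our estimator has risk within a subpolynomial factor of a known-error minimax risk plus $N^{-1/2}$. The benchmark has a fixed number of laboratories and a covariate range enlarged fourfold. Nothing is assumed about the characteristic functions of the training errors (Theorem 3.1).
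2. If $V$ has a normal component and $N\ge n$, the rate is $n^{-1/4+o(1)}$ at worst, and it is $n^{-1/2+o(1)}$ for sub-Gaussian training errors (Theorem 3.2). Those errors may be biased, asymmetric, different for every individual, and much larger than $V$. Knowledge of the errors improves neither exponent (Section 3.3).
3. The threshold $|t|\log|t|$ is sharp. At or below it, ignorance of the future error can cost a power of the sample size (Theorem 3.4).
4. If $d=1$, the design is regular and $g$ has bounded variation, ordinary smooth future errors can be handled too. With enough unlabelled data we recover, up to logarithms, the variance term of Carroll et al. (2009) (Theorem 3.5).

Earlier work on estimating $\mu$ includes Delaigle, Hall and Müller (2007), for error-free training data, and Mynbaev and Martins-Filho (2015), on asymptotic normality. Estimating $g$ itself under normal errors gives only logarithmic rates over Hölder classes (Fan and Truong, 1993). Faster rates for supersmooth targets and known errors appear in Butucea and Tsybakov (2008) and Kim and Sen (2026).

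Unknown errors are usually estimated from replicates, either internal (Delaigle, Hall and Meister, 2008) or external (Zhao, Liu and Wang, 2026). Carroll, Chen and Hu (2010) use two samples that both contain responses. Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) need no side information, but they require $\epsilon_i$ to be independent of $X_i$. All these approaches identify the latent model, which in our setting stays unidentified. Closest in spirit is the work of Zhou, Balakrishnan and Lipton (2023), who use unlabelled data to adjust for a change in unidentified rates of missingness.

Several of our tools are borrowed. The algebra behind (1.2) is the cross-relation of blind channel identification (Xu et al., 1995). Moduli of continuity as benchmarks are due to Donoho and Liu (1991). Polynomial approximation and moment matching for compactly supported latent distributions are used by Ghosal and van der Vaart (2001), Meister (2007) and Wu and Yang (2020). Division by an entire function along a well chosen circle is a classical device from the theory of convolution equations.

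Section 2 proves identifiability and constructs the estimators. Section 3 states their properties and the lower bounds. The remaining proofs are in the Appendix.

## 2 Estimators

### 2.1 Identification

For a finite signed measure $M$, write $M^{\rm Ft}(t)=\int e^{it^\top x}M(dx)$. We identify an absolutely continuous measure with its density. Let $F_V$ be the distribution of $V$, and put $\gamma(dx)=g(x)\nu(dx)$. When $T$ has a density, $f_T=\nu*F_V$ and $\mu f_T=\gamma*F_V$.

**Theorem 2.1.** *Let $g$ be bounded, and let $(W,Y)$ be a training pair independent of $T$. Then $E\{Y-\mu(T)\mid W+T\}=0$. Suppose also that either the characteristic function of $W$ is nonzero on a dense set, or $Ee^{c|T|}<\infty$ for some $c>0$. Then every bounded solution $\mu'$ of this equation satisfies $\mu'(T)=\mu(T)$ almost surely.*

*Proof.* Let $F$ be the distribution of the error in $W$. We have

$$E(Ye^{it^\top W})\,E(e^{it^\top T})=E(e^{it^\top W})\,E\{\mu(T)e^{it^\top T}\}, \tag{2.1}$$

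because both sides equal $\gamma^{\rm Ft}\nu^{\rm Ft}F^{\rm Ft}F_V^{\rm Ft}$. Hence, for bounded $\mu'$,

$$E[\{Y-\mu'(T)\}e^{it^\top(W+T)}]=E(e^{it^\top W})\;E[\{\mu(T)-\mu'(T)\}e^{it^\top T}].$$

The conditional moment equation holds exactly when the left side vanishes for all $t$, so $\mu$ is a solution. For any solution, the last factor vanishes wherever $E(e^{it^\top W})\ne0$. Under the first condition it vanishes everywhere by continuity. Under the second it is real analytic and vanishes near the origin, so again it vanishes everywhere. Uniqueness of Fourier transforms completes the proof. ∎

**Remark 2.1.** (*What is not identified*). Suppose that the errors have the form $Z+U$ and $Z+V$, with independent summands. The same data arise from the model with covariate $X+Z$, curve $E\{g(X)\mid X+Z\}$, and errors $U$ and $V$. Thus $\nu$, $g$ and the future error distribution are in general all unidentified.

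### 2.2 An estimator for general designs

From now on we assume that bounds on $|X|$ and $|g|$ are known, and we rescale so that both bounds equal 1. Let the training sample be divided into $G$ known groups $I_1,\dots,I_G$, such as laboratories, of sizes $n_1,\dots,n_G$. The choice $G=1$ is always allowed. Let $F_l$ be the average of the distributions of $U_i$ over $i\in I_l$, and define

$$P_l=\frac1{n_l}\sum_{i\in I_l}\delta_{W_i},\qquad \Gamma_l=\frac1{n_l}\sum_{i\in I_l}Y_i\delta_{W_i},\qquad M_y=\frac1N\sum_{j=1}^Ny_j\delta_{T_j}\quad(y\in[-1,1]^N).$$

We write $M_{\bf 1}$ for the empirical distribution of the $T_j$.

Solving (2.1) directly would mean dividing by a characteristic function that can have zeros of high order. We proceed instead in three steps. Fix an infinitely differentiable probability density $\kappa$ supported in the unit ball. Put $\kappa_1(x)=\min\{1,(3-|x|)_+\}$, $\hat p_l=P_l*\kappa_1$ and $\lambda_l=(\log n)/n_l$. Let $\Theta$ be the set of pairs $(\nu',\gamma')$ in which $\nu'$ is a probability measure on the closed unit ball and $\gamma'$ is a signed measure with $|\gamma'|\le\nu'$.

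First, fit a latent model by choosing $(\hat\nu,\hat\gamma)\in\Theta$ to minimize

$$\sum_{l=1}^G n_l\int\frac{\{(\Gamma_l*\nu'-P_l*\gamma')*\kappa\}^2}{\hat p_l+\lambda_l}. \tag{2.2}$$

Second, impute responses for the future covariates by choosing $\hat y\in[-1,1]^N$ to minimize

$$\|(M_y*\hat\nu-M_{\bf 1}*\hat\gamma)*\kappa\|_2 . \tag{2.3}$$

Third, smooth the imputed responses:

$$\hat\mu(t)=\left[\frac{\sum_j\hat y_jK\{(t-T_j)/h\}}{\sum_jK\{(t-T_j)/h\}}\right]_{-1}^{1}. \tag{2.4}$$

The brackets denote truncation to $[-1,1]$, and we set $\hat\mu(t)=0$ if the denominator is not positive. The kernel $K$ has a smooth, even Fourier transform with values in $[0,1]$, equal to 1 for $|t|\le1$ and to 0 for $|t|\ge2$. We write $K_h=h^{-d}K(\cdot/h)$.

Both (2.2) and (2.3) are least squares problems over compact convex sets, and any measurable choice of minimizers may be used. By Remark 2.1, $(\hat\nu,\hat\gamma)$ need not be close to $(\nu,\gamma)$. The analysis uses only the signed measure $\gamma*\hat\nu-\nu*\hat\gamma$.

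### 2.3 An estimator for regular designs

Let $d=1$ and $A\ge1$. Let $\Theta_A$ consist of the pairs $(\nu',g'\nu')\in\Theta$ with the following two properties:

- The density of $\nu'$ vanishes outside some subinterval of $[-1,1]$. On that subinterval it lies between $1/A$ and $A$ and has Lipschitz constant at most $A$.
- The function $g'$ has total variation at most $A$.

For such designs we modify the procedure. Choose $(\hat\nu,\hat\gamma)\in\Theta_A$ to minimize

$$\sup_{|t|\le n}\,(1+t^2)\sum_ln_l\,|(\Gamma_l*\nu'-P_l*\gamma')^{\rm Ft}(t)|^2. \tag{2.5}$$

Given $\beta\ge0$, let $K$ be a smooth kernel supported in $[-1,1]$ with $K^{\rm Ft}(t)=1+O(|t|^{\beta+1})$, and put $h=N^{-1/(2\beta+2)}$. Apply (2.3) with $\kappa=K_h+(K_h)'$, and then apply (2.4). We call the result $\tilde\mu$. The set $\Theta_A$ is weakly compact, but it is not convex.

## 3 Theoretical properties

We measure the error of an estimator $\check\mu$ by

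$$\mathcal L_p(\check\mu)=\|(\check\mu-\mu)f_T\|_p .$$

Thus $\mathcal L_1$ is the mean absolute distance from the best prediction for a new individual, and $\mathcal L_\infty$ controls the error at each $t$ with $f_T(t)>0$. Throughout, $n,N\ge3$, and for constants $A\ge1$ and $A_1,A_2,\dots$ we assume that

$$|X|\le1,\qquad|g|\le1,\qquad E(Y_i^2\mid X_i,U_i)\le A; \tag{3.1}$$

$$\max_iE|U_i|^k\le A_k\quad\text{for all }k\ge1; \tag{3.2}$$

$$E\exp(|V|/A)\le A. \tag{3.3}$$

The training errors need not be centered or have densities, and their characteristic functions may vanish on open sets.

### 3.1 An oracle inequality in the general case

Let $\omega\ge0$ be nondecreasing, and assume that

$$|F_V^{\rm Ft}(t)|\le A\exp\{-\omega(|t|)\}\quad\text{for all }t, \tag{3.4}$$

$$\omega(r)/(r\log r)\to\infty\quad\text{as }r\to\infty. \tag{3.5}$$

Choose $h=h_N\le1$ so that

$$h^{-1}=o(\log N/\log\log N),\qquad\int_{|t|>1/h}e^{-\omega(|t|)}dt=O(N^{-1}). \tag{3.6}$$

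Such bandwidths exist. Indeed, by (3.5) the second requirement holds with $h^{-1}=\varepsilon\log N/\log\log N$ for every fixed $\varepsilon>0$, and hence also when $\varepsilon\to0$ slowly enough.

Our benchmark is an oracle that knows $F_1,\dots,F_G$ and $F_V$, and that works with a known design, uniform on the ball $B=\{|x|\le4\}$. For each $l$ it observes $n_l$ training pairs whose errors are drawn from $F_l$. Its minimax risk is

$$R_n=\inf_{\check\mu}\,\sup\,E\mathcal L_1(\check\mu),$$

where the supremum is over $|g|\le1$ and over responses with $E(Y^2\mid X,U)\le A$. Note that $R_n$ is computed at the actual error distributions, not at the worst ones in a class.

**Theorem 3.1.** *Assume (3.1)–(3.6). For every $\eta>0$,*

$$E\{\mathcal L_1(\hat\mu)+\mathcal L_\infty(\hat\mu)\}\le C\,(nN)^\eta\,\big(G^{1/2}R_n+N^{-1/2}\big). \tag{3.7}$$

*The constant $C$ depends only on $\eta$, $d$, $A$, $(A_k)$, $\omega$, the kernels and the bandwidth sequence.*

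If $N\ge n$, we may use just $n$ of the unlabelled observations. The proof shows that $R_n\ge cn^{-1/2}$, so for fixed $G$ the bound is then $n^{o(1)}R_n$. In particular, the estimator exploits a small but accurate laboratory without being told that it is accurate.

**Remark 3.1.** (*Scope of the comparison*). The oracle faces a wider covariate range than $\hat\mu$ does. We do not claim that the range is immaterial for every error distribution, although it does not affect the two exponents found below for normal future errors. If the errors vary within a group, the oracle knows only their average distribution. We have not optimized the subpolynomial factor, and we prove no rates for unbounded $X$.

### 3.2 Detailed results for supersmooth future errors

Take $G=1$, and let $F$ be the average training error distribution. For $b>1$, consider the following condition: there is a constant $A'$ such that, for all unit vectors $\theta$ and all $r\ge1$,

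$$\text{the set }\{x\in[-r,r]:|F^{\rm Ft}(x\theta)|\ge\exp(-A'r^b)\}\text{ has measure at least }r. \tag{3.8}$$

This weakens the usual lower bound on the characteristic function of the error, since it permits zeros.

**Theorem 3.2.** *Assume (3.1)–(3.4), with $\omega(r)=r^b/A$ for some $b>1$. Take $G=1$, $N=n$ and $h=(\log\log n)^2/\log n$. The bounds below are uniform over the models satisfying the stated conditions.*

*(a) We have $E\{\mathcal L_1(\hat\mu)+\mathcal L_\infty(\hat\mu)\}\le n^{-(b-1)/(2b)+o(1)}$.*

*(b) If (3.8) also holds, then $E\{\mathcal L_1(\hat\mu)+\mathcal L_\infty(\hat\mu)\}\le n^{-1/2+o(1)}$.*

*(c) Condition (3.8) holds with $b=2$ whenever $\max_iE\exp(|U_i|^2/A)\le A$.*

The estimator is the same in all cases and does not depend on $b$ or $A$. The case $b=2$ covers every $V$ that is the sum of a nondegenerate normal vector and an independent vector with an exponential moment.

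For example, let the training errors be normal with unknown, unequal and bounded means and variances, and let the future error be normal with any fixed positive variance. Then the rate is nearly parametric, however small that variance is. The reason is that a bounded covariate has an entire characteristic function, so the frequencies that survive the training noise can be extrapolated to those that matter for $\mu$.

### 3.3 Optimal convergence rates

The exponent in Theorem 3.2(b) cannot be improved, even for constant $g$. The term $N^{-1/2}$ in (3.7) is also needed. To see this, take $X=\pm1$ with equal probabilities, $g(x)=x$ and $V\sim{\rm N}(a,1)$. Then $\mu(t)=\tanh(t-a)$, and the values $a=0$ and $a=N^{-1/2}$ cannot be reliably distinguished.

For normal future errors, the exponent $1/4$ in Theorem 3.2(a) is optimal too, even when the errors are known.

**Theorem 3.3.** *Let $d=1$, let $X$ be uniform on $[-1,1]$, and let $V\sim{\rm N}(0,\sigma^2)$ with $\sigma>0$. There is a training error density $f_U$, with moments of all orders, that has the following property. For every $\eta>0$ and all large $n$, every estimator satisfies $E\mathcal L_1\ge n^{-1/4-\eta}$ for some model with $|g|\le1$ and $Y=\pm1$. This holds even if the estimator knows $\nu$, $f_U$ and $\sigma$.*

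The next result shows that (3.5) is exactly the condition needed in Theorem 3.1, among envelopes $\omega$ that admit a normal distribution.

**Theorem 3.4.** *Let $d=1$. Let $\omega\ge0$ be nondecreasing, with $\omega(r)=O(r^2)$ as $r\to\infty$, and suppose that (3.5) fails. Then there are constants $A,C,c>0$ such that the following holds for infinitely many $N$. There are two models satisfying (3.1)–(3.4), with error-free training data and the same $(\nu,g)$, for which, whatever the value of $n$:*

*(i) $R_n\le Cn^{-1/2}$ in both models;*

*(ii) every estimator, even one that knows $(\nu,g)$, has $E\mathcal L_1\ge N^{-1/2+c}$ in one of them.*

*If $\liminf_{r\to\infty}\omega(r)/(r\log r)=0$, the bound in (ii) can be raised to $N^{-o(1)}$.*

Taking $n=N$ shows that no estimator can satisfy (3.7) for such an envelope.

### 3.4 Ordinary smooth future errors

The designs used in Theorem 3.4 have characteristic functions with zeros of very high order, which hide part of the future error distribution. Regular designs do not have this defect. Put $\Sigma_n(t)=\sum_ln_l|F_l^{\rm Ft}(t)|^2$.

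**Theorem 3.5.** *Let $d=1$. Assume (3.1)–(3.3), that $(\nu,\gamma)\in\Theta_A$, and that $|F_V^{\rm Ft}(t)|\le A(1+|t|)^{-\beta}$, where $A$ and $\beta\ge0$ are known. Then*

$$E\mathcal L_2(\tilde\mu)^2\le C(\log N)^C\left\{G\log n\int\frac{|F_V^{\rm Ft}(t)|^2}{\Sigma_n(t)+1+t^2}\,dt+N^{-(2\beta+1)/(2\beta+2)}\right\},$$

*where $C$ depends only on $A$, $A_2$, $\beta$ and $K$.*

For every $h>0$, the integral is at most

$$\int_{|t|\le1/h}\frac{|F_V^{\rm Ft}(t)|^2}{\Sigma_n(t)}\,dt+\int_{|t|>1/h}\frac{|F_V^{\rm Ft}(t)|^2}{t^2}\,dt .$$

When the errors are identically distributed within groups, the first term is the variance $v(h)/n$ in Theorem 4.1 of Carroll et al. (2009), for the sinc kernel. The second bounds the order of the integrated squared bias over $\Theta_A$.

Suppose, for instance, that $G=1$, $|F^{\rm Ft}(t)|\ge c(1+|t|)^{-\alpha}$ and $N=n^2$. Up to logarithms, the squared error is then of order at most $n^{-\min\{1,(2\beta+1)/(2\alpha+2)\}}$. Their condition $\beta>\alpha+\frac12$ for the parametric rate therefore gives that rate here as well, up to logarithms, with both error distributions unknown.

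## Appendix: Proofs

The letters $C$ and $c$ denote positive constants whose values may change from line to line.

### A.1 Preliminaries

The first lemma is the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11), with the constant rounded up.

**Lemma A.1.** *Let $S$ be entire, with $S(0)=1$ and $|S(z)|\le e^H$ for $|z|\le2er$. Let $0<\varepsilon\le r$. Then*

$$\log|S(z)|\ge-\{5+\log(r/\varepsilon)\}H \tag{A.1}$$

*for all $|z|\le r$ outside a family of discs whose radii sum to at most $\varepsilon$.*

We use the following consequence. *If $|z_0|+3\varepsilon\le r$, then (A.1) holds on a whole circle with center $z_0$ and radius less than $3\varepsilon$.* Indeed, the radii of the circles about $z_0$ that meet an exceptional disc form a set of measure at most $2\varepsilon$.

**Lemma A.2.** *Let $m=\mu f_T$ with $|\mu|\le1$. Let $\check\mu=[\hat m/\hat f\,]_{-1}^1$ where $\hat f>0$, and $\check\mu=0$ elsewhere. Then*

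$$|\check\mu-\mu|f_T\le2|\hat m-m|+4|\hat f-f_T|.$$

*Proof.* We may suppose that $f_T>0$. If $\hat f\ge f_T/2$, then

$$|\check\mu-\mu|\le|\hat m-\mu\hat f|/\hat f\le2(|\hat m-m|+|\hat f-f_T|)/f_T.$$

Otherwise $f_T\le2|\hat f-f_T|$, and $|\check\mu-\mu|\le2$. ∎

The last lemma is Le Cam's two-point bound.

**Lemma A.3.** *Consider two models with targets $\mu_0,\mu_1$ and future covariate densities $f_{T,0},f_{T,1}$. Suppose that the observations are independent, and that their individual $\chi^2$ divergences, of model 1 from model 0, sum to at most 1. Then every estimator satisfies, in one of the two models,*

$$E\mathcal L_1\ge\frac17\int|\mu_1-\mu_0|\min(f_{T,0},f_{T,1}).$$

*Proof.* The two losses always sum to at least the integral. The Kullback–Leibler divergence between the models is at most 1, so by Pinsker's inequality their total variation distance is at most $2^{-1/2}$. Finally, $(1-2^{-1/2})/2>1/7$. ∎

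One special case will be used twice. Let $\nu$ have a density, let $Y=\pm1$, and let the models differ only in having curves $0$ and $g_1$. Put $\gamma_1=g_1\nu$. A training pair with error distribution $F$ has density $\frac12(\nu*F+y\,\gamma_1*F)$ in model 1. Its divergence, and the integral in the lemma, are therefore

$$\int\frac{(\gamma_1*F)^2}{\nu*F}\qquad\text{and}\qquad\|\gamma_1*F_V\|_1 . \tag{A.2}$$

The $T_j$ contribute no divergence in this case.

### A.2 Proof of Theorem 3.1

The idea is that any error left by (2.2) yields a pair of curves that the oracle cannot distinguish either.

**Step 1: a modulus of continuity.** Let $q_l=1_B*F_l$. For bounded $u$ vanishing outside $B$, define

$$\chi(u)^2=\sum_ln_l\int\frac{(u*F_l)^2}{q_l},\qquad\Omega_n=\sup\{\|u*F_V\|_1:\ \|u\|_\infty+\chi(u)\le1\},$$

with the convention $0/0=0$. We claim that

$$cn^{-1/2}\le\Omega_n\le CR_n. \tag{A.3}$$

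For the first inequality, take $u$ proportional to $1_B$ and note that $\chi(1_B)^2=n|B|$, where $|B|$ is the volume of $B$.

For the second, take $u$ with $\|u\|_\infty+\chi(u)\le1$, and give the oracle the two curves $0$ and $g_1=\min(1,|B|^{1/2})\,u$. By (A.2), the divergences sum to $\chi(g_1)^2/|B|\le1$. Lemma A.3 then gives $R_n\ge c\|u*F_V\|_1$.

It therefore suffices to prove (3.7) with $\Omega_n$ in place of $R_n$.

**Step 2: the fitted latent model.** Put

$$\Delta=\gamma*\hat\nu-\nu*\hat\gamma,\qquad u=\Delta*\kappa .$$

Then $u$ vanishes outside $B$, $\|u\|_\infty\le C$ and $\|u\|_1\le2$. We show that, for every $\eta>0$,

$$E\|u*F_V\|_1\le Cn^\eta G^{1/2}\Omega_n. \tag{A.4}$$

Let $p_l=E\hat p_l$. The definition of $\kappa_1$ and the bound $|X_i|\le1$ give

$$\frac1{n_l}\sum_{i\in I_l}P(|W_i-s|\le2)\le p_l(s)\le q_l(s). \tag{A.5}$$

Since $|\Delta|\le2\nu*\hat\nu$, and $\hat\nu*\kappa$ is bounded and supported in $\{|x|\le2\}$, it follows that

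$$|u*F_l|\le Cp_l . \tag{A.6}$$

Define

$$\xi_l(s)=\sup_{|x|\le1}|(\Gamma_l-\gamma*F_l)*\kappa(s-x)|+\sup_{|x|\le1}|(P_l-\nu*F_l)*\kappa(s-x)|.$$

Sobolev's inequality on the unit ball states that

$$\sup_{|x|\le1}|\phi(x)|^2\le C\sum_{|\alpha|\le d}\int_{|x|\le1}|\partial^\alpha\phi|^2.$$

Each derivative of the two processes in $\xi_l(s)$ is a centered average of independent terms. Before centering, the $i$th term vanishes unless $|W_i-s|\le2$. By (3.1) and (A.5),

$$E\xi_l(s)^2\le Cp_l(s)/n_l. \tag{A.7}$$

For every $(\nu',\gamma')\in\Theta$, the function $(\Gamma_l*\nu'-P_l*\gamma')*\kappa$ differs pointwise by at most $\xi_l$ from $(\gamma*\nu'-\nu*\gamma')*\kappa*F_l$. The latter function is zero at $(\nu,\gamma)$ and equals $u*F_l$ at $(\hat\nu,\hat\gamma)$. Minimality in (2.2) and the triangle inequality now give

$$\sum_ln_l\int\frac{(u*F_l)^2}{\hat p_l+\lambda_l}\le4\sum_ln_l\int\frac{\xi_l^2}{\hat p_l+\lambda_l}. \tag{A.8}$$

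Let $\mathcal E$ be the event that $|\hat p_l(s)-p_l(s)|\le p_l(s)/2+C_0\lambda_l$ for all $s$ and $l$. For a large enough constant $C_0$, we have $P(\mathcal E^c)\le C/n$, for the following reasons.

- For fixed $s$ and $l$, Bernstein's inequality gives $|\hat p_l(s)-p_l(s)|\le p_l(s)/2+2x/n_l$ with probability at least $1-2e^{-x}$. Take $x=(2d+2)\log n$, and apply a union bound over $l$ and over a $(1/n)$-net of $\{|s|\le n+3\}$ with $O(n^{2d})$ points. The bound extends to the whole of this ball, because $\hat p_l$ and $p_l$ are 1-Lipschitz and $\lambda_l\ge1/n$.
- For $|s|>n+3$ we have $p_l(s)\le C/n^2$. Also $\hat p_l(s)=0$ unless $\max_i|W_i|>n$, which has probability at most $C/n$.

On $\mathcal E$, the ratio $(\hat p_l+\lambda_l)/(p_l+\lambda_l)$ is bounded above and below by positive constants. Moreover, by (A.5) and (A.6),

$$\frac{(u*F_l)^2}{q_l}\le\frac{(u*F_l)^2}{p_l}\le\frac{(u*F_l)^2}{p_l+\lambda_l}+\frac{C\lambda_lp_l}{p_l+\lambda_l}.$$

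Combining these facts with (A.7) and (A.8), we obtain, for $0<\eta\le1$,

$$E\{\chi(u)^21_{\mathcal E}\}\le C\log n\sum_l\int\frac{p_l}{p_l+\lambda_l}\le C\log n\sum_l\int(np_l)^\eta\le CGn^\eta\log n .$$

The last inequality holds because (3.2) implies $p_l(s)\le C_k(1+|s|)^{-k}$ for every $k$.

By homogeneity, $\|u*F_V\|_1\le\Omega_n\{\|u\|_\infty+\chi(u)\}$. We use this bound on $\mathcal E$, and the bound 2 on $\mathcal E^c$. Together with the first inequality in (A.3), this proves (A.4).

**Step 3: the imputed responses.** Write $T_j=X_j^F+V_j$ and $y_j^*=g(X_j^F)$. Put

$$D=M_{\hat y}-M_{y^*},\qquad w=D*\hat\nu*\kappa .$$

Since $y^*$ is feasible in (2.3),

$$\|w\|_2\le2\|(M_{y^*}*\hat\nu-M_{\bf 1}*\hat\gamma)*\kappa\|_2 . \tag{A.9}$$

Given the training data, the function on the right is an average of $N$ independent, identically distributed elements of $L_2$. Each has norm at most $2\|\kappa\|_2$ and mean $u*F_V$. By Plancherel's identity, (3.4) and (3.6),

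$$\|u*F_V\|_2^2\le Ch^{-d}\|u*F_V\|_1^2+C/N.$$

Hence, by (A.4),

$$E\|w\|_2\le Ch^{-d/2}n^\eta G^{1/2}\Omega_n+CN^{-1/2}. \tag{A.10}$$

**Step 4: removing the factor $\hat\nu*\kappa$.** Let $\tau=2A\log N$, so that $\tau\ge2$, and let $\mathcal F$ be the event that $\max_j|T_j|\le\tau$. By (3.3), $P(|T|>\tau)\le C/N^2$ and $P(\mathcal F^c)\le C/N$.

On $\mathcal F$, the function $w$ is supported in $\{|x|\le\tau+2\}$. Thus, for unit vectors $\theta$ and complex $z$ with $|{\rm Im}\,z|\le1/\tau$,

$$|w^{\rm Ft}(z\theta)|\le e^2\|w\|_1\le C\tau^{d/2}\|w\|_2 .$$

The entire function $S(z)=(\hat\nu*\kappa)^{\rm Ft}(z\theta)$ satisfies $S(0)=1$ and $|S(z)|\le e^{2|z|}$. Apply Lemma A.1 with $r=1+2/h$ and $\varepsilon=1/(3\tau)$. Every real $x$ with $|x|\le2/h$ is the center of a circle, of radius less than $1/\tau$, on which

$$\log|S|\ge-4er\{5+\log(3r\tau)\}=-o(\log N).$$

The last relation follows from (3.6), and it is uniform in $\theta$, $x$ and $\hat\nu$.

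The function $z\mapsto D^{\rm Ft}(z\theta)$ is entire, and on that circle it equals $w^{\rm Ft}(z\theta)/S(z)$. The maximum principle gives

$$\sup_{|t|\le2/h}|D^{\rm Ft}(t)|\le N^{o(1)}\|w\|_2\quad\text{on }\mathcal F. \tag{A.11}$$

**Step 5: smoothing.** Let $\hat m=M_{\hat y}*K_h$, $\hat f=M_{\bf 1}*K_h$ and $m=\gamma*F_V$. By Fourier inversion,

$$\|\hat m-m\|_\infty\le\int_{|t|\le2/h}\big(|D^{\rm Ft}|+|M_{y^*}^{\rm Ft}-m^{\rm Ft}|\big)+\int_{|t|>1/h}|F_V^{\rm Ft}| .$$

Here $E|M_{y^*}^{\rm Ft}(t)-m^{\rm Ft}(t)|\le N^{-1/2}$, and the last integral is $O(1/N)$. In the same way, $E\|\hat f-f_T\|_\infty\le Ch^{-d}N^{-1/2}$.

On $\mathcal F^c$ we use $\mathcal L_\infty\le2\|f_T\|_\infty\le C$. Lemma A.2, (A.10) and (A.11) then give

$$E\mathcal L_\infty(\hat\mu)\le CN^{o(1)}\big(n^\eta G^{1/2}\Omega_n+N^{-1/2}\big).$$

Finally, $\mathcal L_1\le C\tau^d\mathcal L_\infty+2P(|T|>\tau)$. This proves (3.7) with $\Omega_n$ in place of $R_n$. ∎

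### A.3 Proof of Theorem 3.2

The stated bandwidth satisfies (3.6). By Section A.2, parts (a) and (b) follow once we bound $\Omega_n$.

Let $u$ vanish outside $B$, with $\|u\|_\infty+\chi(u)\le1$. Since $\int q_1=|B|$, the Cauchy–Schwarz inequality gives

$$|u^{\rm Ft}(t)F^{\rm Ft}(t)|\le\|u*F\|_1\le Cn^{-1/2}.$$

Fix a unit vector $\theta$, and put $v(x)=u^{\rm Ft}(x\theta)$ and $L=\log n$. Define $\zeta$, $r$ and a set $J\subset[-r,r]$ as follows.

- For (a), let $\zeta=0$ and $J=[-r,r]$, where $r$ is a constant so small that $|F^{\rm Ft}(t)|\ge\frac12$ for $|t|\le r$. This is possible by (3.2).
- For (b), let $\zeta=1/b$ and $r=L^{1/b}/\log L$, and let $J$ be the set in (3.8).

In both cases, for large $n$, we have $r=L^{\zeta+o(1)}$, the set $J$ has measure at least $r$, and $|v|\le n^{-1/2+o(1)}$ on $J$.

Put

$$a=\frac1{2(1-\zeta)},\qquad\rho=a(1-1/b),\qquad k=\lceil aL/\log L\rceil,\qquad r_1=L^{1/b}\log L .$$

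Then $(L^{s+o(1)})^k=n^{as+o(1)}$ for each fixed $s$. The Taylor polynomial $Q$ of $v$ at 0, of degree $k-1$, satisfies

$$|v(x)-Q(x)|\le C(4e|x|/k)^k.$$

This remainder is at most $n^{-1/2+o(1)}$ on $[-r,r]$, and at most $n^{-\rho+o(1)}$ on $[-r_1,r_1]$.

Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1) implies that a polynomial of degree at most $k$ satisfies $\sup_I|Q|\le(4|I|/|J|)^k\sup_J|Q|$ whenever $J$ is a measurable subset of an interval $I$. Therefore

$$\sup_{|x|\le r_1}|Q(x)|\le(8r_1/r)^kn^{-1/2+o(1)}=n^{a(1/b-\zeta)-1/2+o(1)}=n^{-\rho+o(1)} .$$

All these bounds are uniform in $\theta$ and $u$, so $|u^{\rm Ft}(t)|\le n^{-\rho+o(1)}$ for $|t|\le r_1$.

Since $\int_{|t|>r_1}|F_V^{\rm Ft}|=O(1/n)$, Fourier inversion gives $\|u*F_V\|_\infty\le n^{-\rho+o(1)}$. By (3.3), the integral of $|u*F_V|$ over $\{|x|>4+AL\}$ is $O(1/n)$. Hence $\Omega_n\le n^{-\rho+o(1)}$. The exponent $\rho$ equals $(b-1)/(2b)$ in case (a) and $1/2$ in case (b).

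For (c), the inequality $|z||U|\le A|z|^2/4+|U|^2/A$ shows that $F^{\rm Ft}(z\theta)$ is entire and bounded in modulus by $A\exp(A|z|^2/4)$. Apply Lemma A.1 with $\varepsilon=r/2$. For $r\ge1$ we obtain $|F^{\rm Ft}(x\theta)|\ge e^{-Cr^2}$ on $[-r,r]$, outside a set of measure at most $r$. ∎

### A.4 Proof of Theorem 3.3

Take a real, even function $H$ such that $H^{\rm Ft}=1$ on $[-1,1]$, $H^{\rm Ft}=0$ outside $[-2,2]$, and

$$|H(x)|+|H'(x)|\le C\exp(-c|x|^{2/3}).$$

It suffices to let $H^{\rm Ft}$ be an even cutoff function in the Gevrey class of order $3/2$; see Hörmander (1990, Sections 1.3–1.4).

Let $j$ and $\psi$ be the probability densities proportional to $H(x/4)^2$ and $\exp(-|x|^{1/2})$, respectively, and put $f_U=j*\psi$. The ratio $\psi(x-y)/\psi(x)$ lies between $\exp(-|y|^{1/2})$ and $\exp(|y|^{1/2})$. Hence

$$c\psi\le f_U\le C\psi,\qquad|H'|*\psi\le C\psi,$$

and $f_U$ has moments of all orders. Since $f_U^{\rm Ft}$ vanishes outside $[-1,1]$, we have $f_U'=H'*f_U$. By iteration, $|f_U^{(k)}|\le C^k\psi$ for all $k\ge1$.

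Let $g_1$ be the Legendre polynomial of degree $k$, so that $|g_1|\le1$ on $[-1,1]$, and put $\gamma_1=g_1\nu$. This measure annihilates polynomials of degree less than $k$. Taylor's theorem therefore gives $|\gamma_1*f_U|\le C^k\psi/k!$. Also $\nu*f_U\ge c\psi$.

By (A.2), the divergence for one observation is at most $C^k/(k!)^2$. With

$$k=\lceil(1+\eta)\log n/(2\log\log n)\rceil,$$

this is below $1/n$ for large $n$.

Rodrigues' formula and integration by parts give

$$\gamma_1^{\rm Ft}(t)=\frac{(it)^k}{2^{k+1}k!}\int_{-1}^1(1-x^2)^k\cos(tx)\,dx .$$

The weight $(1-x^2)^k$ has integral at least $2/(k+1)$ and, after normalization, variance $1/(2k+3)$. Taking $t=k^{1/2}$ and using $\cos y\ge1-y^2/2$, we find that $|\gamma_1^{\rm Ft}(k^{1/2})|\ge c^kk^{-k/2}$. Consequently

$$\|\gamma_1*F_V\|_1\ge c^kk^{-k/2}e^{-\sigma^2k/2}=n^{-(1+\eta)/4+o(1)} .$$

Lemma A.3 completes the proof. ∎

### A.5 Proof of Theorem 3.4

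Because $\omega$ is monotone and (3.5) fails, there are multiples $k$ of 4, tending to infinity, along which $\omega(\pi k)/(k\log k)$ is bounded. If the lower limit in the theorem is zero, we can make this ratio tend to zero. Fix $\sigma\ge1$ with $\omega(r)\le\sigma^2(1+r^2)/8$ for all $r$, and put

$$t_0=\pi k/2,\qquad a=e^{-\omega(2t_0)},\qquad N=\lfloor k!/(4a^2)\rfloor,\qquad s(t)=\sin(t_0t).$$

**The two models.** Let $X=k^{-1}(\varsigma_1+\dots+\varsigma_k)$, where the $\varsigma_j$ are independent symmetric signs. Let $g(x)=\cos(t_0x)$ and $Y=g(X)$. Since $e^{it_0X}=\prod_j(i\varsigma_j)=\prod_j\varsigma_j$, we have

$$\sin(t_0X)=0,\qquad g(X)=\prod_j\varsigma_j,\qquad E\{g(X)X^j\}=0\quad(0\le j<k). \tag{A.12}$$

Let $\varphi$ be the ${\rm N}(0,\sigma^2)$ density. The future error has density $\varphi$ in model 0, and $(1+as)\varphi$ in model 1. Both densities are at most $2\varphi$, so (3.3) holds for large $A$.

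Both characteristic functions are bounded in modulus by

$$e^{-\sigma^2t^2/2}+ae^{-\sigma^2(|t|-t_0)^2/2}.$$

The second term is at most $e^{-\omega(|t|)}$ for $|t|\le2t_0$, and at most $e^{-\sigma^2t^2/8}$ otherwise. Thus (3.4) holds with $A$ independent of $k$.

**Part (i).** The oracle knows $f_V$ and $f_T$, and its training covariates are exact. It can therefore use $\check\mu(t)=n^{-1}\sum_iY_if_V(t-X_i)/f_T(t)$. This estimator is unbiased, and its risk is at most

$$(A/n)^{1/2}\int\sup_{|x|\le4}2\varphi(t-x)\,dt\le Cn^{-1/2}.$$

**Part (ii).** Put $p=\nu*\varphi$ and $m=\gamma*\varphi$, so that $|m|<p$. By (A.12), $s(t-X)=s(t)g(X)$ and $g(X)^2=1$. Hence

$$f_{T,0}=p,\qquad\mu_0=\frac mp,\qquad f_{T,1}=p+asm,\qquad\mu_1=\frac{m+asp}{p+asm}.$$

Let $X'$ be an independent copy of $X$. By (A.12),

$$\int\frac{m^2}\varphi=E\{g(X)g(X')e^{XX'/\sigma^2}\}=\sum_{j\ge k}\frac{[E\{g(X)X^j\}]^2}{j!\,\sigma^{2j}}\le\frac2{k!}.$$

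Jensen's inequality gives $p\ge\varphi/2$, so $\int m^2/p\le4/k!$. The divergences of the $T_j$ therefore sum to at most $4Na^2/k!\le1$. The training data have the same distribution in both models.

Next, $f_{T,1}\le2p$ and $\mu_1-\mu_0=as(p^2-m^2)/(pf_{T,1})$. Since $\int s^2p\to\frac12$, for large $k$ we have

$$\int|\mu_1-\mu_0|\min(f_{T,0},f_{T,1})\ge\frac a2\int|s|\Big(p-\frac{m^2}p\Big)\ge\frac a2\Big(\int s^2p-\frac4{k!}\Big)\ge\frac a5 .$$

By Lemma A.3, the risk is at least $a/35$ in one of the models. Finally,

$$\frac{\log(1/a)}{\log N}=\frac{\omega(\pi k)}{\{1+o(1)\}k\log k+2\omega(\pi k)} .$$

This ratio stays below a constant less than $\frac12$. It tends to zero when $\omega(\pi k)=o(k\log k)$. ∎

### A.6 Proof of Theorem 3.5

Define $\Delta$, $y^*$, $D$, $w$, $\tau$ and $\mathcal F$ as in Section A.2, using the quantities of Section 2.3. For $(\nu',\gamma')\in\Theta_A$, both densities have bounded variation on the real line, so

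$$|\nu'^{\rm Ft}(t)|^2+|\gamma'^{\rm Ft}(t)|^2\le C/(1+t^2). \tag{A.13}$$

**The fitted latent model.** Let

$$Z=\sum_ln_l\sup_{|t|\le n}\big\{|(\Gamma_l-\gamma*F_l)^{\rm Ft}(t)|^2+|(P_l-\nu*F_l)^{\rm Ft}(t)|^2\big\}.$$

Then $EZ\le CG\log n$. Indeed, replacing each supremum by a maximum over a grid of mesh $1/n$ costs $O(n^{-2})$ in mean square, since $E\{(1+Y_i^2)W_i^2\}\le C$. On the grid, symmetrization and the sub-Gaussian maximal inequality for random signs bound the expected squared maximum by

$$C(\log n)\,n_l^{-2}\sum_{i\in I_l}E(1+Y_i^2)\le C(\log n)/n_l.$$

Minimality in (2.5), the triangle inequality and (A.13) give $(1+t^2)|\Delta^{\rm Ft}(t)|^2\Sigma_n(t)\le CZ$ for $|t|\le n$. By (A.13), we also have $(1+t^2)^2|\Delta^{\rm Ft}(t)|^2\le C$ for all $t$. Since $\Sigma_n(t)\le n\le1+t^2$ for $|t|>n$, it follows that

$$(1+t^2)|\Delta^{\rm Ft}(t)|^2\le\frac{C(1+Z)}{\Sigma_n(t)+1+t^2}\quad\text{for all }t.$$

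**The imputed responses.** Now $\kappa^{\rm Ft}(t)=(1-it)K^{\rm Ft}(ht)$. By (A.13), each of the $N$ terms averaged on the right of (A.9) has squared norm at most $C/h$. Their conditional mean is $\Delta*\kappa*F_V$. Plancherel's identity gives

$$E\|w\|_2^2\le CG\log n\int\frac{|F_V^{\rm Ft}(t)|^2}{\Sigma_n(t)+1+t^2}\,dt+\frac C{Nh}. \tag{A.14}$$

**Division.** We have $w^{\rm Ft}=(D*K_h)^{\rm Ft}S$, where $S(z)=(1-iz)\hat\nu^{\rm Ft}(z)$. Let $f$ be the density of $\hat\nu$, and let $[a_0,a_1]$ be its support, so that $a_1-a_0\ge1/A$. Integration by parts gives

$$S(z)=f(a_0)e^{iza_0}-f(a_1)e^{iza_1}+\int_{a_0}^{a_1}(f+f')(x)\,e^{izx}dx .$$

Hence $|S(z)|\le6Ae^{|{\rm Im}\,z|}$. Also, for real $t$ and $y>0$,

$$|S(t+iy)|\ge e^{-ya_0}\big(A^{-1}-Ae^{-y/A}-2A/y\big).$$

For a suitable $y_0$ depending only on $A$, we therefore have $|S(t+iy_0)|\ge c$ for all real $t$.

Apply Lemma A.1 to $z\mapsto S(t+iy_0+z)/S(t+iy_0)$, with $r=y_0+1$, $\varepsilon=1/(3\tau)$ and $z_0=-iy_0$. We obtain a circle about $t$, of radius less than $1/\tau$, on which $|S|\ge\tau^{-C}$. By the maximum principle and Taylor's theorem,

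$$|(D*K_h)^{\rm Ft}(t)|\le\tau^C\sum_{j\ge0}\frac{|(w^{\rm Ft})^{(j)}(t)|}{\tau^jj!}.$$

On $\mathcal F$, the function $w$ is supported in $[-\tau-2,\tau+2]$, so $\|(w^{\rm Ft})^{(j)}\|_2\le(\tau+2)^j\|w^{\rm Ft}\|_2$. Therefore

$$\|D*K_h\|_2\le e^2\tau^C\|w\|_2\quad\text{on }\mathcal F. \tag{A.15}$$

**Smoothing.** By (A.13) and the conditions on $K$ and $F_V$,

$$E\|M_{y^*}*K_h-\gamma*F_V\|_2^2\le\frac C{Nh}+C\int\frac{\min(1,|ht|)^{2\beta+2}}{(1+|t|)^{2\beta+2}}\,dt\le\frac C{Nh}+Ch^{2\beta+1}.$$

The same bound holds for $E\|M_{\bf 1}*K_h-f_T\|_2^2$. The event $\mathcal F^c$ contributes at most $C/N$ to the risk, since $\mathcal L_2^2\le4\|f_T\|_2^2\le4A$. The theorem now follows from Lemma A.2, (A.14), (A.15) and the choice $h=N^{-1/(2\beta+2)}$. ∎
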